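# Distributed buffering for lossless fixed-delay streaming coding of highly correlated binary sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two separate encoders observe uniform binary streams that disagree independently with probability $p$. They send bits at fixed rates $R_1$ and $R_2$ to a decoder that must reproduce both streams with a fixed delay. Neither encoder can see the disagreements, and the best known error exponent with delay is at most the block sphere-packing exponent for the sum rate. This is shown to be far from optimal when $p$ is small. There is a margin $\delta=O(p\log^4(1/p))$ such that, whenever $\delta\le\min\{R_1,R_2\}<1$ and $R_1+R_2\ge1+\delta$, the optimal exponent is $\min\{R_1,R_2\}$ up to factors polylogarithmic in $1/p$. To this accuracy, each stream is as reliable as if the other were given to the decoder for free, and the gain over sphere packing reaches $p^{-1+o(1)}$. The codes are designed for a given delay and are decodable in polynomial time. They are necessarily nonlinear: linear codes are shown to obey the sphere-packing bound. For small $p$ and equal rates approaching the Slepian–Wolf boundary, a second code gains a factor of order $(p\log(1/p))^{-1/2}$.

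## I. Introduction

This paper concerns the tradeoff between delay and probability of error when two correlated sources are compressed separately as they arrive. We study the standard binary example: $U$ is a stream of fair bits, and $V$ is obtained by flipping each bit independently with probability $p$. Slepian and Wolf [1] showed that the achievable rates are those with $R_1,R_2\ge h(p)$ and $R_1+R_2\ge1+h(p)$, where $h$ is the binary entropy function.

An encoder that sees both streams can do much better with delay than with block length. It uses a variable-length code followed by a buffer [2], [3]. A burst of disagreements fills the buffer, and the extra bits are sent over a period much longer than the delay.

Palaiyanur and Sahai [4] use this same binary pair to explain why that approach fails when $V$ is known only at the decoder. All strings $U$ are equally likely, so the encoder has no way to recognize a burst. They therefore use a fixed-rate tree code with a sequential decoder, and obtain the block random coding exponent with delay. Chang and Sahai [3] proved that, for this pair, no code with decoder side information exceeds the block sphere-packing exponent.

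In their conclusion, Palaiyanur and Sahai raise the case in which both sources are coded, and note that the known exponents are generally much lower there. Those exponents are due to Draper, Chang and Sahai [5], and they never exceed the block random coding exponent for the sum rate. Zhou, Tan and Motani [6] obtained corresponding results for moderate deviations, and report that the usual converse technique gives them only a vacuous bound. Since each of the two encoders still sees only fair bits, it is natural to expect sphere packing to be the limit here as well.

We show that it is not. The encoders can operate a common buffer although neither knows how full it is. Each uses its own past to choose which half of the new, nearly common data to send. If the pasts agree, the halves are complementary. If they disagree, some data is sent twice, and the duplicate carries information about the past. The data that neither encoder sent is the content of the buffer.

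Table I places the result among earlier ones.

| Encoders | Codes | Exponent | Source |
|---|---|---|---|
| One encoder sees $U$ and $V$ | best fixed-delay code | $p^{o(1)}$ | [3] |
| $V$ sent in full | best fixed-delay code | $p^{\tau+o(1)}$ | [3], [4], [5] |
| Two, equal rates | block codes, per unit length | at most $p^{\tau+o(1)}$ | [7] |
| Two, equal rates | guarantee for sequential binning | at most $p^{\tau+o(1)}$ | [5] |
| Two, equal rates | best linear code | at most $p^{\tau+o(1)}$ | Theorem 2 |
| Two, equal rates | best fixed-delay code | $p^{o(1)}$ | Theorem 1 |

*Table I. Error exponents at total rate $1+p^\tau$, for fixed $0<\tau<1$, as $p\to0$.*

The closest phenomenon is in channel coding. Pinsker [8] showed that sphere packing bounds the exponent with delay, and Sahai [9] showed that feedback removes this limit. Here there is no feedback and no communication between the encoders.

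Several ingredients of the code are borrowed. Adding the syndromes of the two sources is due to Körner and Marton [10]. The sparse matrices and the bit-flipping decoder follow Sipser and Spielman [11], and repeated error reduction follows Spielman [12]. The merging schedule is the logarithmic method of Bentley and Saxe [13]. Our basic cell resembles protocols for private simultaneous messages [14] and conditional disclosure of secrets [15]. Fresh source data takes the place of their shared key and is recovered afterwards, as in bits-back coding [16].

The results have two limitations. The constants are large, so the gains are statements about small $p$. Also, the encoders know the delay, as in [3], whereas those of [4] and [5] serve all delays at once.

Section II defines the problem and the code. Section III states the theorems and outlines the main proof, and Section IV gives examples. Open questions are in the conclusion, and full proofs are in the appendix.

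## II. Streaming data compression with two encoders

### A. Problem definition

Let $U_1,U_2,\ldots$ be independent fair bits, and let $Z_1,Z_2,\ldots$ be IID Bernoulli($p$) bits independent of them, with $0<p<1/2$. Put $V_t=U_t+Z_t$. We call $Z$ the noise. Arithmetic on bits is over $\mathbb F_2$, $|z|$ denotes Hamming weight, and logarithms are to base 2.

At time $t$, encoder $k\in\{1,2\}$ emits $\lfloor tR_k\rfloor-\lfloor(t-1)R_k\rfloor$ bits. These are a function of $U_1^t$ for encoder 1 and of $V_1^t$ for encoder 2. A decoder with delay $d$ forms $(\hat U_t,\hat V_t)$ from the bits emitted through time $t+d$.

**Definition 1.** The *probability of error with delay $d$* is

$$P_e(d)=\sup_t P\big((\hat U_t,\hat V_t)\ne(U_t,V_t)\big).$$

Let $P_e^*(d)$ be its infimum over all codes with rates $R_1,R_2$ and delay $d$. The *error exponent with delay* is

$$E(R_1,R_2)=\liminf_{d\to\infty}-\frac1d\log P_e^*(d).$$

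### B. A coding scheme with a distributed buffer

Throughout the paper,

$$L=\lceil\log(1/p)\rceil,\qquad C=125000,\qquad \delta=CpL^4,\qquad \mu=\min\{R_1,R_2\}.$$

The scheme is defined when

$$p\le1/16,\qquad \delta\le\mu<1,\qquad R_1+R_2\ge1+\delta. \tag{1}$$

**Cells.** A *cell of width $\ell$* is a set of $2\ell$ source positions. Encoder 1 reads its bits there as two vectors $x,y\in\mathbb F_2^\ell$. Encoder 2 reads $x'=x+\xi$ and $y'=y+\eta$, where $(\xi,\eta)$ is the noise in the cell. From its own past, encoder 1 computes a *control bit* $a$ and a *mask* $\gamma\in\mathbb F_2^\ell$. Encoder 2 computes a control bit $b$ from its past. They send, respectively,

$$\alpha=x+ay+\gamma,\qquad \beta=x'+(1+b)y'.$$

These symbols satisfy

$$\alpha+\beta+\xi+(1+b)\eta=(1+a+b)\,y+\gamma. \tag{2}$$

If $a=b$, a decoder that knows the past and the noise recovers $y$ and then $x$. If $a\ne b$, we say that the cell *collides*. In that case $y$ drops out of (2), and the cell reveals the mask instead.

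**Blocks and frames.** Let $w=2^J$ be the largest power of two not exceeding $5\mu/(2\delta)$. Then $2\le w\le1/p$, so $1\le J\le L$. The source is cut into *blocks* of length $n$, where $n$ is large. A *frame* consists of $w$ blocks and has length $N=wn$. Frames are coded separately, so we describe one. Write $U^{(i)}$ for its $i$th block. For a set $I$ of blocks, write $U[I]\in\mathbb F_2^N$ for the frame with all blocks outside $I$ set to zero. Put

$$s=\lceil2pn\rceil,\qquad K=3ws\ge6pN.$$

Every block contains disjoint cells at *levels* $0,1,\ldots,J$. Level 0 has $m_0=4608LK$ cells of width $L$. Each level $j\ge1$ has $m_j=1452L^3K$ cells of width 1. For large $n$ we have $K\le7pN$, so the number $M$ of positions in cells satisfies

$$M\le3480L^4K\le\delta wn/5\le\mu n/2. \tag{3}$$

Of the other $n-M$ positions, $n_1$ are assigned to encoder 1 and $n_2$ to encoder 2, where

$$n_1+n_2=n-M,\qquad 0\le n_k\le(R_k-2\delta/5)n-M/2. \tag{4}$$

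Such integers exist for large $n$, by (1) and (3).

**Controls.** In block $i$, level $j$ is responsible for a set $I_{i,j}$ of earlier blocks. All these sets are empty for $i=1$. For $i\ge2$, put $I_{i,0}=\{i-1\}$. Split the blocks $1,\ldots,i-2$ into consecutive intervals according to the binary expansion of $i-2$, longest first. For $j\ge1$, let $I_{i,j}$ be the interval of length $2^{j-1}$, or the empty set if there is none. Table II shows the beginning of this schedule.

| | Block 2 | Block 3 | Block 4 | Block 5 | Block 6 |
|---|---|---|---|---|---|
| Level 0 | 1 | 2 | 3 | 4 | 5 |
| Level 1 | | 1 | | 3 | |
| Level 2 | | | 1, 2 | 1, 2 | |
| Level 3 | | | | | 1, 2, 3, 4 |

*Table II. The sets $I_{i,j}$.*

The control bits at level $j$ of block $i$ are the coordinates of $H_jU[I_{i,j}]$ for encoder 1 and of $H_jV[I_{i,j}]$ for encoder 2. The colliding cells are therefore the support of $H_jZ[I_{i,j}]$.

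Here $H_j$ is a sparse $m_j\times N$ matrix, supplied by Lemma 1 of the appendix. With $\lambda_j=16L^2+6Lj$, these matrices satisfy

$$12L|z|\le|H_0z|\le16L|z|\qquad\text{for }|z|\le6K, \tag{5}$$

$$(\lambda_j-4L)|z|\le|H_jz|\le\lambda_j|z|\qquad\text{for }|z|\le K,\ 1\le j\le J. \tag{6}$$

We also use a $4608Ls\times n$ matrix $S$ that satisfies the inequalities of (5) for $|z|\le6s$.

**Masks.** For $2\le i<w$, let $j(i)\le J$ be the smallest $j\ge1$ for which $I_{i,j}$ is empty. By the rule for carrying in binary addition,

$$I_{i+1,j(i)}=\bigcup_{j<j(i)}I_{i,j},\qquad I_{i+1,j}=I_{i,j}\quad\text{for }j>j(i), \tag{7}$$

and the union is disjoint. Let $\mathbf y_i$ list all the $y$-bits at levels $0,\ldots,j(i)-1$ of block $i$. The masks in blocks 1 and 2 are zero. For $2\le i<w$, the masks in block $i+1$ are as follows.

- Above level $j(i)$, the mask of a cell is the $y$-bit of the same cell in block $i$.
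- At level $j(i)$, the vector of masks is $G_i\mathbf y_i$.
- Below level $j(i)$, and in particular at level 0, the masks are zero.

Lemma 3 supplies the matrix $G_i$, together with a matrix $G_i'$ that has $s$ rows.

**Messages.** A level-0 cell is an *exception* for encoder 1 if $y=0$, and for encoder 2 if $y'=0$. At the end of block $i$, each encoder forms a message from the following items.

1. Its symbol for every cell, and its source bits at its $n_k$ assigned positions.
2. The syndrome $SU^{(i)}$, or $SV^{(i)}$ for encoder 2.
3. The locations of its exceptions and its control bits in those cells. Only its first $K$ exceptions in the frame are reported.
4. For encoder 1 and $i\ge3$, the vector $G'_{i-1}\mathbf y_{i-1}$.
5. For $i=w$, the vector $H_0U[\{w\}]$, or $H_0V[\{w\}]$ for encoder 2. Encoder 1 also includes all the $y$-bits of block $w$.

Each encoder passes its messages through its own first-in, first-out queue, and sends zeros when the queue is empty.

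## III. Main Results

### A. Functions of interest

For $h(p)<R<1$, let $q\in(p,1/2)$ solve $h(q)=R$. The sphere-packing exponent is the binary divergence

$$E_{sp}(R)=D(q\|p).$$

Since $D(q\|p)\le q\log(1/p)$ and $h(q)\ge2q$, we have

$$E_{sp}(R)\le RL/2. \tag{8}$$

For $1+h(p)<R_1+R_2<2$, the exponent of block codes is at most $E_{sp}(R_1+R_2-1)$, even if the encoders cooperate [7]. The streaming exponent of [5] is also at most this quantity.

### B. Probability of error with delay

**Theorem 1 (Error exponent with delay for two encoders).** Suppose that $p\le1/16$, $\delta\le\min\{R_1,R_2\}<1$ and $R_1+R_2\ge1+\delta$. Then

$$\frac{\min\{R_1,R_2\}}{CL^5}\;\le\;E(R_1,R_2)\;\le\;\frac L2\,\min\{R_1,R_2\}.$$

The scheme of Section II-B achieves the lower bound. Once its matrices are fixed, encoding and decoding take time polynomial in the delay per block, for every source realization.

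The sum rate appears in neither bound. Since $h(p)$ is of order $pL$, the theorem covers the part of the Slepian–Wolf region with $\mu<1$, except for a strip of width $O(pL^4)$ along the boundary. If $\mu\ge1$, both sources can simply be sent uncoded.

In [4], an error is counted whenever any symbol older than $d$ is wrong. The lower bound extends to that criterion, with an exhaustive decoder.

**Corollary 1 (Recovery of the entire past).** Suppose that $p\le1/16$, $3\delta\le\mu<1$ and $R_1+R_2\ge1+3\delta$, and that each encoder shares randomness with the decoder. There are codes, one for each $d$, whose decoders estimate all of $(U_1^t,V_1^t)$ at time $t+d$ with error exponent at least $\mu/(2CL^5)$, uniformly in $t$.

### C. Linear codes

No convolutional code, time-varying or not, can produce the gain in Theorem 1.

**Theorem 2 (Sphere packing for linear encoders).** Suppose that $1+h(p)<R_1+R_2<2$. If every emitted bit is required to be an affine function over $\mathbb F_2$ of the encoder's source bits, then the error exponent with delay is at most $E_{sp}(R_1+R_2-1)$.

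### D. Rates near the Slepian–Wolf boundary

Sphere packing also fails inside the strip that Theorem 1 omits, arbitrarily close to the boundary.

**Theorem 3 (Gain at the boundary).** There are absolute constants $c,p_0>0$ such that, for every $p\le p_0$ and with $R_\Delta=(1+h(p)+\Delta)/2$,

$$\liminf_{\Delta\downarrow0}\frac{E(R_\Delta,R_\Delta)}{E_{sp}(h(p)+\Delta)}\ge\frac{c}{\sqrt{p\log(1/p)}}.$$

### E. Proof Outline

Call a frame *good* if $|Z|\le K$ in it and neither encoder has more than $K$ exceptions in it. A frame is bad with probability at most $3\cdot2^{-K}$. We show that every block of a good frame is decoded within $J+5$ blocks. The probability of error is thus governed by the length $2^Jn$ of a frame, while the delay is only $(J+5)n$.

The decoder first finds the noise. If the noise in a level-0 cell is known, the decoder can tell whether that cell collided. An estimate of $Z^{(i+1)}$ therefore gives an approximate syndrome of $Z^{(i)}$, and hence an estimate of $Z^{(i)}$ with at most one eighth as many errors. The decoder starts $J$ blocks ahead with the zero estimate and works backwards. The short syndromes in item 2 remove the errors that remain.

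The decoder then finds $U$. Only the $y$-bits of colliding cells are missing from a block. If a level is responsible for the same blocks one step later, the same cells collide again, and their masks supply the missing bits. If several levels are merged, the new level has more collisions than there are missing bits, because $\lambda_j$ increases with $j$. Its masks, together with item 4, determine those bits. A disagreement takes part in at most $J$ merges, so the backlog grows slowly enough to be cleared once per frame by item 5.

## IV. Examples

**Example 1.** Let $R_1=R_2=(1+\delta)/2$, with $p$ small enough that $\delta\le1/2$. Theorem 1 gives $E\ge1/(2CL^5)$. By (8), block codes, linear codes and the guarantee of [5] all have exponent at most $CpL^5/2$. The ratio is at least

$$\frac1{C^2pL^{10}}=p^{-1+o(1)}.$$

For comparison, consider one encoder that sees both streams and has rate $R=1+\delta$. By [3, Theorem 2], its exponent is at most $u^{-1}E_{sp}((1+u)R-1)$ for every $u>0$ with $(1+u)R<2$. Taking $u=1/4$ gives at most $2L$. Separating the encoders therefore costs a factor of at most $O(L^6)$.

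**Example 2.** Fix $0<\sigma<\tau<1$, and let $R_1=p^\sigma$ and $R_2=1+p^\tau-p^\sigma$. As $p\to0$, Theorem 1 gives

$$E(R_1,R_2)=p^{\sigma+o(1)}.$$

The sphere-packing exponent for the sum rate is at most $p^{\tau+o(1)}$ for every $\sigma$. At a fixed total rate, dividing the rate more evenly thus improves the exponent by a power of $1/p$. Coding both sources is far more reliable than sending $V$ in full and using it as side information.

## V. Conclusion

For highly correlated uniform binary sources, two encoders that cannot detect atypical behavior can still obtain most of the benefit of variable-length coding. Outside a strip of width $O(p\log^4(1/p))$ along the boundary, the fixed-delay exponent was determined up to polylogarithmic factors, and to that accuracy it depends only on the smaller rate. An unbounded gain over sphere packing, as $p\to0$, persists at equal rates arbitrarily near the boundary.

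Several questions remain. The bounds in Theorem 1 differ by a factor of order $L^6$, and no matching converse is given for Theorem 3. We do not show a gain at moderate values such as $p=0.1$, the value simulated in [4]. Our encoders also depend on the delay, and the results say nothing about gains for delay-universal codes.

## VI. Appendix - Proofs

In Sections A–D we assume (1), so $L\ge4$, and we take $n$ sufficiently large. Note that $2^{-L}\le p$.

### A. The matrices

**Lemma 1.** Let $N',K',\omega,m$ be positive integers with $N'\le2^LK'$, $\omega\ge4L$ and $m\ge3\omega^2K'/L$. There is a binary $m\times N'$ matrix $H$ such that

$$(\omega-4L)|z|\le|Hz|\le\omega|z|\qquad\text{whenever }|z|\le K'.$$

*Proof.* Let each column be the sum of $\omega$ independent, uniformly chosen unit vectors. The upper bound is then immediate.

If $|z|=k\le K'$, then $Hz$ is a sum of $\omega k$ such draws. If $r$ of them repeat an earlier draw, then $|Hz|\ge\omega k-2r$. The probability that $r\ge2Lk$ is at most

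$$\binom{\omega k}{2Lk}\Big(\frac{\omega k}{m}\Big)^{2Lk}\le\Big(\frac{e\omega^2k}{2Lm}\Big)^{2Lk}\le\Big(\frac{k}{2K'}\Big)^{2Lk}.$$

There are at most $(eN'/k)^k$ vectors of weight $k$, and

$$\frac{eN'}{k}\Big(\frac k{2K'}\Big)^{2L}\le e\,2^{-L}<\frac14.$$

The lower bound therefore fails for some $z$ with probability less than $\sum_{k\ge1}4^{-k}<1$. ∎

Since $N\le2^LK$, $n\le2^Ls$ and $\lambda_j\le22L^2$, the lemma applies with $(\omega,K')$ equal to $(16L,6K)$, $(\lambda_j,K)$ and $(16L,6s)$. This gives $H_0$, $H_j$ and $S$ with the stated dimensions.

**Lemma 2.** Suppose that $12L|z|\le|Hz|\le16L|z|$ whenever $|z|\le6K_0$. There is a polynomial-time algorithm that, given $Hz+\nu$ with $|z|\le K_0$ and $|\nu|\le K_0$, returns $\hat z$ with $|z+\hat z|\le|\nu|/8$.

*Proof.* Start from $\hat z=0$, and keep track of the residual $\rho=Hz+\nu+H\hat z$. As long as flipping some coordinate of $\hat z$ lowers $|\rho|$ by at least $4L$, flip it. This stops in polynomial time on every input.

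Initially $|\rho|\le(16L+1)K_0$, so there are at most $5K_0$ flips. The final error $v=z+\hat z$ thus has weight at most $6K_0$, and $|Hv|\ge12L|v|$.

Flipping a coordinate lowers $|\rho|$ by twice the overlap of its column with $\rho$, minus the weight of the column. Every 1 of $Hv$ lies in a column indexed by the support of $v$, and all but at most $|\nu|$ of these 1s are also 1s of $\rho$. Summed over the support of $v$, the possible decreases are therefore at least

$$2(12L|v|-|\nu|)-16L|v|=8L|v|-2|\nu|.$$

When the algorithm stops, this sum is at most $4L|v|$. Hence $|v|\le|\nu|/(2L)\le|\nu|/8$. ∎

**Lemma 3.** For each $2\le i<w$, there are matrices $G_i$ and $G_i'$ with the following property for every $Z$ with $|Z|\le K$. Stack $G_i$ on $G_i'$. Keep the columns for those bits of $\mathbf y_i$ that lie in colliding cells. Keep all rows of $G_i'$, and the rows of $G_i$ for cells that collide at level $j(i)$ of block $i+1$. The resulting matrix has full column rank.

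*Proof.* Write $j=j(i)$ and $z=Z[I_{i+1,j}]$. By (7), the rows and columns kept depend only on $z$.

By (5) and (6), level $j'<j$ contributes at most $\lambda_{j'}|Z[I_{i,j'}]|$ columns. For $j'=0$, this uses the width $L$ and the value $\lambda_0=16L^2$. There are thus at most $\lambda_{j-1}|z|$ columns. By (6), the number of rows is at least

$$(\lambda_j-4L)|z|+s=\lambda_{j-1}|z|+2L|z|+s.$$

Choose all entries as independent fair bits. A union bound over nonzero vectors shows that the kept matrix has a nontrivial kernel with probability at most $2^{-2L|z|-s}$. Summing over $z$ and using $pw\le1$ gives

$$2^{-s}(1+2^{-2L})^N\le2^{-2pn}e^{p^2N}\le(e/4)^{pn}<1.\qquad∎$$

### B. Recovering the noise

**Lemma 4.** In a good frame, the value $a+b$ for a level-0 cell is determined by $\alpha$, $\beta$, the exception reports and the noise $(\xi,\eta)$ in that cell.

*Proof.* All exceptions are reported in a good frame, so the decoder knows which of the following cases holds. The mask is zero, so it can compute

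$$\zeta=\alpha+\beta+\xi=ay+(1+b)y'.$$

- Suppose $y\ne0$ and $y'\ne0$. If $a\ne b$, then $\zeta\in\{0,\eta\}$. If $a=b$, then $\zeta\in\{y,y'\}$. These two sets are disjoint, because $y+y'=\eta$.
- If $y=0$ and $y'\ne0$, then $a$ is reported, and $b=1$ exactly when $\zeta=0$.
- If $y\ne0$ and $y'=0$, then $b$ is reported, and $a=0$ exactly when $\zeta=0$.
- If $y=y'=0$, both control bits are reported. ∎

**Lemma 5.** In a good frame, $Z^{(i)}$ can be computed in polynomial time from the messages for blocks $i,\ldots,\min\{i+J,w\}$.

*Proof.* Suppose we have an estimate of $Z^{(t+1)}$ with $r\le K$ errors. Apply the rule of Lemma 4 to each level-0 cell of block $t+1$, using the estimated noise. The answer is correct in every cell where the estimate is correct. We therefore obtain $H_0Z[\{t\}]+\nu$ with $|\nu|\le r$. Lemma 2, applied to the columns of $H_0$ that belong to block $t$, gives an estimate of $Z^{(t)}$ with at most $r/8$ errors.

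If $i+J\ge w$, add the two vectors in item 5 to obtain $H_0Z[\{w\}]$. Lemma 2 with $\nu=0$ gives $Z^{(w)}$ exactly. The backward steps then give $Z^{(i)}$ exactly.

Otherwise, start with the zero estimate of $Z^{(i+J)}$, which has at most $K$ errors. After $J$ backward steps we have an estimate $\hat Z$ with

$$|Z^{(i)}+\hat Z|\le K8^{-J}=3s\,4^{-J}\le s.$$

From item 2 we compute $SU^{(i)}+SV^{(i)}+S\hat Z=S(Z^{(i)}+\hat Z)$. Lemma 2 with $K_0=s$ and $\nu=0$ recovers $Z^{(i)}+\hat Z$, and hence $Z^{(i)}$. ∎

### C. Recovering the sources

**Lemma 6.** In a good frame, $U^{(i)}$ and $V^{(i)}$ can be computed in polynomial time from the messages for blocks $1,\ldots,\min\{i+J+1,w\}$.

*Proof.* By induction, both sources are known in all blocks before $i$. Lemma 5 gives $Z^{(i)}$, and also $Z^{(i+1)}$ if $i<w$.

The controls and masks of block $i$ depend only on earlier blocks, so they are known. Equation (2) then gives $y$ in every cell of block $i$ that does not collide. Block 1 has no collisions, and item 5 supplies all the $y$-bits of block $w$. It remains to find the $y$-bits of colliding cells when $2\le i<w$.

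In block $i+1$, the controls at levels $j\ge1$ depend only on blocks $1,\ldots,i-1$, so they too are known. Equation (2) therefore gives the mask of every colliding cell at these levels. We consider the levels of block $i$ in three groups.

- Above level $j(i)$, the same cells collide in blocks $i$ and $i+1$, by (7). Their masks in block $i+1$ are the missing bits.
- Level $j(i)$ has no collisions in block $i$, because $I_{i,j(i)}$ is empty.
- Below level $j(i)$, the missing bits are coordinates of $\mathbf y_i$. We know $G_i'\mathbf y_i$ from item 4, and we know the coordinates of $G_i\mathbf y_i$ at colliding cells. Subtract the contribution of the known bits. By Lemma 3, the remaining linear system has a unique solution, which Gaussian elimination finds.

Now $x=\alpha+ay+\gamma$ in every cell. Outside the cells, one of the two source bits was sent uncoded. Together with $Z^{(i)}$, this gives both blocks. ∎

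### D. Probability of error - proof of Theorem 1

*Message lengths.* Item 3 is a ternary string of length $m_0$, whose letters mean "no report", "control 0" and "control 1". Encode it by a Shannon prefix code for the product distribution with letter probabilities $1-2^{-L}$, $2^{-L-1}$ and $2^{-L-1}$. With $X$ reports, the length is at most

$$1+2pm_0+(L+1)X\le1+s+(L+1)X.$$

Set aside item 5 and the term $(L+1)X$. By (4), the rest of a message of encoder $k$ has length at most

$$M/2+n_k+4608Ls+2s+1\le(R_k-\delta/5)n-1.$$

Over a whole frame, the parts set aside have total length at most $m_0+M/2+(L+1)K\le M$.

*Delay.* Any $r$ consecutive blocks meet at most $r/w+2$ frames, and $M/w\le\delta n/5$ by (3). Their messages therefore have total length at most $r(R_kn-1)+2M$. The link can send at least $R_kn-1$ bits per block. Just after a message arrives, the queue thus holds at most $R_kn+2M\le2R_kn$ bits.

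Every message is consequently delivered within $3n$ time units, for every source realization. The decoder can parse the stream, since it knows when messages enter the queue and the messages are prefix-free.

By Lemma 6, block $i$ of a good frame is decoded by time $(i+J+4)n$, measured from the start of the frame. The delay is at most $(J+5)n$. Given $d$, we take $n=\lfloor d/(J+5)\rfloor$.

*Lower bound.* The weight of $Z$ in a frame is Binomial$(N,p)$. Each of $U$ and $V$ consists of fair bits, so the number of exceptions of each encoder is Binomial$(wm_0,2^{-L})$. This is stochastically smaller than Binomial$(N,p)$. Since $K\ge6pN$,

$$P_e(d)\le P(\text{a frame is bad})\le3(epN/K)^K\le3\cdot2^{-K}. \tag{9}$$

Using $w>5\mu/(4\delta)$ and $J+5\le9L/4$, we obtain

$$E(R_1,R_2)\ge\frac{6pw}{J+5}\ge\frac{\mu}{CL^5}.$$

*Upper bound.* Chang and Sahai [3, Corollary 1] prove the following for this source pair. If the decoder has $V$ and $U$ is coded at a rate $R\in(h(p),1)$, then the fixed-delay exponent is at most $E_{sp}(R)$. A decoder that has $V$ can compute the output of encoder 2, and the pair is symmetric in $U$ and $V$. Hence $E(R_1,R_2)\le E_{sp}(\mu)\le\mu L/2$, by (8). ∎

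### E. Recovery of the entire past - proof of Corollary 1

Run the scheme at rates $R_1-\delta$ and $R_2-\delta$, and call its output the inner estimate. Its frames are bad independently, each with probability at most $\epsilon=3\cdot2^{-K}$. The exponent of $\epsilon$ with delay is at least $(\mu-\delta)/(CL^5)\ge\mu/(2CL^5)$.

The remaining rate carries a random tree code, as in [4] and [5]. After each frame, each encoder computes $\lfloor\delta N\rfloor$ bits as a fresh, uniformly random function of its entire past. It sends them during the next frame. Sharing the link adds only a bounded delay.

We describe the decoder for $U$; the one for $V$ is the same. Let $t$ lie in frame $F+2$, and put $r_0=\lceil8/\delta\rceil$. For frames after $F-r_0$, the decoder uses the inner estimate. This contributes at most $(r_0+2)\epsilon$ to the probability of error.

If $F>r_0$, it takes the earlier frames from any sequence of $F$ frames that has the following two properties. The sequence matches all $F$ tree-code labels. Also, for every $r$ with $r_0\le r\le F$, it differs from the inner estimate in at most $\delta r/4$ of its last $r$ frames.

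The true sequence lacks the second property with probability at most $\sum_{r\ge r_0}2^r\epsilon^{\delta r/4}$. Since $\delta r_0/4\ge2$, this is at most $\epsilon$ for large $n$.

Now consider false sequences whose first wrong frame is the $r$th from the end, with $r\ge r_0$. At most $2^r2^{\delta rN/4}$ of them have the second property. Each matches the labels with probability $2^{-r\lfloor\delta N\rfloor}$, because the source and the inner estimate are independent of the tree code. For large $n$, the sum over $r$ is at most

$$\sum_{r\ge r_0}2^{-r\delta N/2}\le2^{1-4N}\le\epsilon.$$

The total probability of error is therefore at most $2(r_0+4)\epsilon$, uniformly in $t$. ∎

### F. Linear codes - proof of Theorem 2

We follow Pinsker's argument [8], [9]. Choose $q\in(p,1/2)$ with

$$\kappa=1+h(q)-R_1-R_2>0.$$

Write $P_p$ and $P_q$ for the source laws with the two crossover probabilities, and put $W_t=(U_t,V_t)$.

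Let $Y_t$ be the bits that would be emitted through time $t+d$ if $W_1^{t-1}$ were replaced by zeros. It is a function of $W_t^{t+d}$. Since the encoders are affine, the actual bits equal $Y_t$ plus a function of $W_1^{t-1}$. The past is independent of $(W_t,Y_t)$. Fixing it at its most favorable value turns the decoder into a function $\psi_t$ for which the event

$$\mathcal B_t=\{\psi_t(Y_t)\ne W_t\}$$

satisfies $P_p(\mathcal B_t)\le P_e(d)$.

The actual bits and $W_1^{t-1}$ determine $Y_t$. Under $P_q$, the chain rule therefore gives, for every $T$,

$$T(1+h(q))\le(T+d)(R_1+R_2)+\sum_{t=1}^TH(W_t\mid Y_t).$$

For large $T$, some $t$ has $H(W_t\mid Y_t)\ge\kappa/2$. By Fano's inequality, $P_q(\mathcal B_t)\ge\epsilon_0$ for a constant $\epsilon_0>0$ that depends only on $\kappa$.

The event $\mathcal B_t$ involves only $d+1$ source pairs. By the law of large numbers, their log-likelihood ratio is at most $(d+1)(D(q\|p)+o(1))$ outside a set of $P_q$-probability $\epsilon_0/2$. Hence

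$$P_e(d)\ge P_p(\mathcal B_t)\ge\frac{\epsilon_0}2\,2^{-(d+1)(D(q\|p)+o(1))}.$$

Let $q$ decrease to the solution of $h(q)=R_1+R_2-1$. ∎

The argument fails for the code of Section II-B because its past cannot be subtracted. The past determines which of the new source bits are sent at all.

### G. Rates near the boundary - proof of Theorem 3

In this section $p$ is small, and the constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute. We redefine the frame parameters:

$$w=\lceil(pL)^{-1/2}\rceil,\qquad g=4Lw,\qquad r=\lfloor1/p\rfloor,\qquad \Lambda=\log\frac{1-p}p.$$

Then $4\le wpg\le16$, $\log r\le L$ and $\log r=\Lambda+O(p)$.

The plan is to reveal a frame in $w$ stages, so that every stage but the last carries a nearly constant amount of information. Each stage is then sent by random binning.

*The stages.* First consider a short frame of $w$ blocks, each of length $g$. Divide each block into $w$ cells of $4L$ bits. In each cell, encoder 1 reads the two halves as integers and reduces them modulo $r$, obtaining $x_0$ and $x_1$. Encoder 2 obtains $x_0'$ and $x_1'$ in the same way.

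Let $a_j$ and $b_j$ be the parities of $U^{(j)}$ and $V^{(j)}$. Let $f_j\in\{0,1\}$ be the parity of $Z^{(j)}$. For $j\le i<w$, the *previews* from cell $j$ of block $i+1$ are $x_{a_j}$ for encoder 1 and $x'_{1+b_j}$ for encoder 2.

Let $A_i$ consist of $U^{(1)},\ldots,U^{(i)}$ and, if $i<w$, the previews of encoder 1 from block $i+1$. Define $B_i$ likewise for encoder 2, and let $A_0$ and $B_0$ be empty. Then $A_i$ determines $A_{i-1}$, and $B_i$ determines $B_{i-1}$. The information in stage $i$ is

$$\imath_i=-\log P(A_i,B_i\mid A_{i-1},B_{i-1}).$$

*Information in the previews.* Let $\varphi_{i,j}$ be the self-information of the pair of previews from cell $j$ of block $i+1$, given $(a_j,b_j)$. Each residue has probability $(1+O(p))/r$.

If $f_j=0$, the previews come from different halves and are independent, so $\varphi_{i,j}=2\log r+O(p)$. If $f_j=1$, they come from the same half. Then $\varphi_{i,j}=\log r+O(p)+\nu$, where $\nu=-\log P(x'\mid x)$.

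In the second case, $P(x'\ne x\mid x)\le2Lp$. We bound the second moment of $\nu$ in three parts.

- The value $x'=x$ contributes $O(L^2p^2)$.
- The other values with conditional probability at least $p^2$ contribute at most $2Lp(2L)^2$.
- Each of the at most $1/p$ remaining values contributes at most $p^2(2L)^2$.

The second moment is thus $O(pL^3)$. Since $P(f_j=1)\le pg$, we can write

$$\varphi_{i,j}=2\log r-\Lambda f_j+e_{i,j},\qquad \mathbb E\,e_{i,j}^2=O(p^2gL^3).$$

For fixed $i$, the variables $e_{i,j}$ are independent, because they depend on different blocks $j$ and different cells of block $i+1$. Their sum has variance $O(wp^2gL^3)=O(L^2p^2g^2)$.

*Variance of each stage.* The self-information of block $i$ of the source pair is a constant plus $\Lambda|Z^{(i)}|$. For $i<w$, it follows that

$$\imath_i=\text{const}+\Lambda\big(|Z^{(i)}|-f_i\big)+\sum_{j\le i}e_{i,j}-\sum_{j<i}e_{i-1,j}.$$

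For the last stage,

$$\imath_w=\text{const}+\Lambda|Z^{(w)}|+\Lambda\sum_{j<w}f_j-\sum_{j<w}e_{w-1,j}.$$

We have $(|Z^{(i)}|-f_i)^2\le2|Z^{(i)}|(|Z^{(i)}|-1)$, and the right side has mean at most $2p^2g^2$. The triangle inequality for standard deviations now gives

$$\operatorname{sd}(\imath_i)=O(Lpg)=O(L/w)\quad(i<w),\qquad \operatorname{sd}(\imath_w)=O(L). \tag{10}$$

*Mean of each stage.* Let $\theta_i=\mathbb E\,\imath_i$. All the $\varphi_{i,j}$ have the same mean $\bar\varphi\in[0,2L]$. Hence

$$\theta_i=g(1+h(p))+\bar\varphi\ge g\quad(i<w),\qquad \theta_w=g(1+h(p))-(w-1)\bar\varphi\ge g/2.$$

These sum to $wg(1+h(p))$. The entropy $H(A_i\mid A_{i-1},B_i)$ is at most $gh(p)+wL=g(h(p)+1/4)$ for $i<w$, and at most $gh(p)$ for $i=w$. When $h(p)<1/4$, we therefore have

$$H(A_i\mid A_{i-1},B_i)<\theta_i/2\qquad\text{for every }i. \tag{11}$$

The same holds with $A$ and $B$ exchanged.

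*The code.* Interleave $k$ independent short frames, so that a block has length $n=kg$. Put $\epsilon_i=g\Delta/8$ for $i<w$, and $\epsilon_w=wg\Delta/8$. At stage $i$, each encoder sends a random bin index of $\lceil k(\theta_i/2+\epsilon_i)\rceil$ bits for its $k$ copies of $A_i$ or $B_i$. The index enters its queue one block after the end of block $i$.

Over a frame, each encoder uses a rate of at most $(1+h(p)+\Delta/2)/2+o(1)$, which is less than $R_\Delta$ for large $k$. Within a frame, any run of consecutive messages exceeds the capacity of the same number of blocks by at most $k(wL+\epsilon_w)+2w$. This is $O(n)$ for small $\Delta$ and large $k$. The delay is therefore $O(n)=O(kg)$.

*Probability of error.* Suppose the earlier stages have been decoded correctly. Call a candidate for stage $i$ admissible if, given those stages, its joint self-information is at most $k(\theta_i+\epsilon_i)$ and each of its two conditional self-informations is at most $k\theta_i/2$. The decoder looks for the unique admissible candidate in the received pair of bins.

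We use the standard binning bound [17, Lemma 7.2.1]. There are at most $2^{k(\theta_i+\epsilon_i)}$ admissible candidates, and at most $2^{k\theta_i/2}$ of them share a given first or second component. So some false admissible candidate lies in the received bins with probability at most $3\cdot2^{-k\epsilon_i}$.

Now fix $p$ and let $\Delta\downarrow0$. By (11), the true pair violates a conditional bound with an exponent in $k$ that is positive and independent of $\Delta$. Each $\imath_i$ takes finitely many values. By Bernstein's inequality and (10), once $\Delta$ is small, the true pair violates the joint bound with an exponent in $k$ that is

$$\Omega\big((wg\Delta/L)^2\big)=\Omega\big(\Delta^2/(pL)^2\big).$$

The binning exponent $\epsilon_i$ is linear in $\Delta$, so it also exceeds this quantity for small $\Delta$.

Sum over the $w$ stages, fix bin assignments that do at least as well as the average, and use them in every frame. Dividing by the delay gives, for all sufficiently small $\Delta$,

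$$E(R_\Delta,R_\Delta)=\Omega\Big(\frac{\Delta^2}{p^2L^2g}\Big).$$

On the other hand, $h'(p)=\Lambda$, so a Taylor expansion gives

$$E_{sp}(h(p)+\Delta)=\frac{(1+o(1))\,\Delta^2}{(2\ln2)\,p(1-p)\Lambda^2}.$$

The ratio of the two exponents is $\Omega(1/(pg))=\Omega((pL)^{-1/2})$. ∎

## References

[1] D. Slepian and J. K. Wolf, "Noiseless coding of correlated information sources," *IEEE Trans. Inf. Theory*, vol. 19, 1973.

[2] F. Jelinek, "Buffer overflow in variable length coding of fixed rate sources," *IEEE Trans. Inf. Theory*, vol. 14, 1968.

[3] C. Chang and A. Sahai, "The price of ignorance: The impact of side-information on delay for lossless source-coding," arXiv:0712.0873, 2007.

[4] H. Palaiyanur and A. Sahai, "Sequential decoding for lossless streaming source coding with side information," arXiv:cs/0703120, 2007.

[5] S. C. Draper, C. Chang and A. Sahai, "Lossless coding for distributed streaming sources," *IEEE Trans. Inf. Theory*, vol. 60, 2014. arXiv:cs/0610144.

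[6] L. Zhou, V. Y. F. Tan and M. Motani, "Achievable moderate deviations asymptotics for streaming compression of correlated sources," *IEEE Trans. Inf. Theory*, vol. 64, 2018. arXiv:1604.07151.

[7] I. Csiszár and J. Körner, *Information Theory: Coding Theorems for Discrete Memoryless Systems*. Academic Press, 1981.

[8] M. S. Pinsker, "Bounds on the probability and of the number of correctable errors for nonblock codes," *Problemy Peredachi Informatsii*, vol. 3, 1967.

[9] A. Sahai, "Why do block length and delay behave differently if feedback is present?" *IEEE Trans. Inf. Theory*, vol. 54, 2008.

[10] J. Körner and K. Marton, "How to encode the modulo-two sum of binary sources," *IEEE Trans. Inf. Theory*, vol. 25, 1979.

[11] M. Sipser and D. A. Spielman, "Expander codes," *IEEE Trans. Inf. Theory*, vol. 42, 1996.

[12] D. A. Spielman, "Linear-time encodable and decodable error-correcting codes," *IEEE Trans. Inf. Theory*, vol. 42, 1996.

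[13] J. L. Bentley and J. B. Saxe, "Decomposable searching problems I: Static-to-dynamic transformation," *J. Algorithms*, vol. 1, 1980.

[14] U. Feige, J. Kilian and M. Naor, "A minimal model for secure computation," in *Proc. ACM Symp. Theory of Computing*, 1994.

[15] Y. Gertner, Y. Ishai, E. Kushilevitz and T. Malkin, "Protecting data privacy in private information retrieval schemes," *J. Comput. Syst. Sci.*, vol. 60, 2000.

[16] B. J. Frey and G. E. Hinton, "Efficient stochastic source coding and an application to a Bayesian network source model," *The Computer Journal*, vol. 40, 1997.

[17] T. S. Han, *Information-Spectrum Methods in Information Theory*. Springer, 2003.
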